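# Round by Round: The Approximation Threshold of Temporal Liquid Democracy under Retrospective Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** In temporal Liquid Democracy, $n$ voters revise their approved representatives during $L$ rounds of deliberation, and a delegation rule may use the entire history. Markakis and Papasotiropoulos proved that maximizing the electorate's utility in a time-conscious and confluent manner is NP-hard, even under retrospective trust and Borda scores. We determine how well this optimum can be approximated under retrospective trust. For every fixed $L\ge2$, the best exponent of $n$ in a polynomial-time approximation ratio is exactly $1-2^{1-L}$, unless P = NP. The lower bound holds for Borda scores, one casting voter, no abstainers, and voters who change their mind at most once. The matching algorithm handles arbitrary scores. If $L$ is unrestricted, ratio $n$ is achievable and ratio $n^{1-\varepsilon}$ is NP-hard. Finally, for Borda scores with a fixed number $k\ge2$ of preference groups, improving the trivial ratio $k$ by any constant is NP-hard, already for two rounds.

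## 1 Introduction

Liquid Democracy lets each voter either cast a ballot or pass it to a representative, who may pass it on again. A ballot is lost if it enters a cycle or reaches an abstainer. Markakis and Papasotiropoulos [12] proposed to recover such ballots from the deliberation that precedes the election: when a voter's final approvals lead nowhere, an approval from an earlier round may still serve her. They ask two things of a rule that uses this history.

**Time-Conscious Delegation Rules.** An approval reflects what a voter knew when she gave it. So if $v$ delegates to $u$ through an approval of round $t$, then $u$ must follow a choice that she declared in round $t$ or earlier. Under *retrospective trust*, which we assume throughout, every such choice is acceptable to $v$.

**Confluent Delegation Rules.** Each voter sends all the ballots she holds to one representative, so the delegations form a tree.

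The main theorem of [12] says that maximizing the electorate's utility under both requirements is NP-hard. Its reduction uses only the scores 1 and 2, and so leaves room for an efficient rule that always attains half of the optimum. We ask how much utility an efficient rule must lose, and how the loss depends on the length of the deliberation.

### 1.1 Contribution

Let
$$\gamma_L=1-2^{1-L},$$
so that $\gamma_1,\gamma_2,\gamma_3,\gamma_4$ are $0,\frac12,\frac34,\frac78$. For every fixed $L\ge2$ and $\varepsilon>0$, we strengthen the NP-hardness of [12] to NP-hardness of approximation within $n^{\gamma_L-\varepsilon}$ (Theorem 1). As in [12], this holds for retrospective trust, Borda scores and at most one change of mind per voter.

We then give a deterministic rule for all profiles of retrospective trust, with ratio $O(n^{\gamma_L}\log^{2(L-1)}n)$ and polynomial running time for fixed $L$ (Theorem 3). Hence, unless P = NP, the optimal exponent is $\gamma_L$, and each additional round halves its distance to 1. For unrestricted $L$, a simple rule of ratio $n$ has the optimal exponent (Theorem 4).

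The instances of [12] also have at most two preference groups per voter and round. Theorem 1 cannot keep this restriction, because under Borda scores with $k$ groups every solution is a $k$-approximation. We settle that case separately: for every fixed $k\ge2$, ratio $k-\varepsilon$ is NP-hard, even with two rounds (Theorem 2).

### 1.2 Related Work

The closest work is [12], whose model extends the ranked delegations of Brill et al. [2]. Besides the hardness theorem, it gives exact algorithms for retrospective trust that either drop one axiom or take time exponential in the number of delegating voters. We are not aware of earlier approximation guarantees for the problem with both axioms.

Our solutions are temporal spanning trees. Finding one of *minimum* weight was related to Directed Steiner Tree by Huang, Fu and Liu [10] and by Axiotis and Fotakis [1]. Minimization and maximization are equivalent for exact computation, but the equivalence does not preserve approximation ratios.

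Our techniques are closer to work on spanning trees with many leaves. Jansen [11] proved that the vertex-weighted version of that problem is hard to approximate within $n^{1/2-\varepsilon}$, and Fernandes and Lintzmayer [6] adapted his reduction from Independent Set to acyclic digraphs. The case $L=2$ of Theorem 1 is essentially that reduction. For larger $L$ we amplify the gap by lexicographic graph products, a classical device [7]. What is new is that additional rounds let few voters encode the product.

Our algorithm calls the approximation of Daligault and Thomassé [3] for the unweighted leaf problem. Its deletion and merging steps are modelled on their reduction rules, and Lemma 1 adapts their argument on transverse arcs.

## 2 Temporal Liquid Democracy Elections

We recall the model of [12], specialized to retrospective trust. A *t-LD election* has a set $V$ of $n$ voters and $L$ rounds, and the input lists the declarations round by round. In round $t$, a voter who has not yet decided to vote does one of the following.

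- She decides to vote. This decision is final.
- She approves a possibly empty set of other voters, divides it into ranked preference groups, and gives each group a positive integer score.

Under *Borda scores* the last group receives 1, the group above it receives 2, and so on. A voter *changes her mind* whenever her declaration differs from that of the previous round. Voters who decide to vote are *casting*. Any other voter is *abstaining* if she approves nobody in round $L$, and *delegating* otherwise.

**Modelling t-LD Elections as Temporal Graphs.** Remove the abstaining voters and add a root $\triangledown$. If a delegating voter $v$ approves a remaining voter $u$ in round $t$, then $v$ has the *option* $(v,u,t)$, whose weight is the corresponding score. A casting voter $v$ has only the options $(v,\triangledown,t)$, of weight 0, for the rounds $t$ from her decision onwards.

Our algorithms accept slightly more general *instances*. These consist of a set of vertices, a root $\triangledown$ that has no options, and any list of options with nonnegative integer weights. Parallel options are allowed.

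**Axiomatic Principles.** A *solution* chooses an option $(v,p(v),t(v))$ for every non-root vertex $v$, so that

1. the arcs $(v,p(v))$ form a tree directed towards $\triangledown$ (confluence), and
2. $t(p(v))\le t(v)$ whenever $p(v)\neq\triangledown$ (time-consciousness).

We call $t(v)$ the *time* of $v$. In [12], an edge carries one weight and an interval of rounds, and different paths of the tree may cross it at different times. This makes no difference: giving each voter the earliest time at which her edge is crossed produces a solution in our sense, of the same weight.

**Electorate's Satisfaction.** The *utility* $w(T)$ of a solution $T$ is the total weight of its options.

> **RESOLVE-DELEGATION** (time-conscious and confluent, retrospective trust)
>
> **Instance:** A t-LD election of retrospective trust that has a solution.
>
> **Goal:** Find a solution of maximum utility.

A rule has *ratio* $\rho$ if it always returns a solution with at least $1/\rho$ of the optimal utility.

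**The Earliest Solution.** The following standard process (cf. [10]) decides in polynomial time whether a solution exists. At first only $\triangledown$ is attached. For $t=1,\dots,L$, as long as an unattached vertex $v$ has an option $(v,u,t)$ with $u$ attached, attach $v$ by this option and set $e(v)=t$. Put $e(\triangledown)=1$.

Given any solution, induction on depth shows that each $v$ is attached by the end of round $t(v)$. Hence a solution exists exactly when all vertices get attached. In that case the process itself produces a solution $T_0$, with times $e(v)$, and

$$e(v)\le t(v)\quad\text{for every non-root vertex } v \text{ in every solution.}\tag{1}$$

**Example.** Let $L=2$, and let Ann decide to vote in round 1. Ben approves only Ann, with score 1 in round 1 and score 10 in round 2. Cleo approves only Ben in round 1 and only Dan in round 2. Dan approves only Cleo throughout. Cleo and Dan cannot delegate to each other, so Cleo must delegate to Ben at time 1. This forces Ben to time 1, and he loses his high score. Our reductions use such pairs of voters to force others to be early.

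## 3 Approximability of Resolving Delegations in t-LD Elections

We start with the negative results. Proofs omitted from this section are in Appendix A. Call an election *plain* if it has retrospective trust, Borda scores, exactly one casting voter and no abstaining voter, and every voter changes her mind at most once.

**Theorem 1.** *For every fixed $L\ge2$ and $0<\varepsilon<\gamma_L$, it is NP-hard to approximate RESOLVE-DELEGATION within $n^{\gamma_L-\varepsilon}$, even for plain elections with $L$ rounds.*

*Proof.* We give the construction here and analyze it in Appendix A.1. The reduction is from Independent Set. Let $F$ be a graph on $[m]=\{1,\dots,m\}$, and put
$$d=L-1,\qquad q=2^d-1,\qquad q_j=2^d-2^{d-j}\quad(0\le j\le d).$$
Order the *words* in $[m]^q$ lexicographically. Two distinct words *clash* if their letters at the first position where they differ are adjacent in $F$.

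A *$j$-block* is the set of words with a given prefix of length $q_j$. Blocks are intervals of the order, there is one $0$-block, and the $d$-blocks are singletons. Two distinct $j$-blocks *clash* if their words do, which depends only on their prefixes. For a word $x$, let $\mathrm{lev}(x)$ be the least $j\ge1$ such that $x$ is first in its $j$-block.

The election has the following voters.

- A voter $c$ decides to vote in round 1.
- For $j\in[d]$, a *gate* $g_j$ approves nobody before round $j$, and only $c$ from round $j$ onwards.
- Every word $x$ is a voter. In rounds $1,\dots,d$ she approves, in a single group, the gate $g_{\mathrm{lev}(x)}$ and the preceding word $x^-$, if there is one. In round $L$ she ranks all other voters strictly, with $c$ first.
- For $j\in[d]$, every pair of clashing $j$-blocks inside a common $(j-1)$-block has two *guards*. In rounds $1,\dots,j$, both guards approve the last words of the two blocks, in a single group. Afterwards they approve only each other.

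This election is plain. The appendix shows that its optimum is between $(n-1)\alpha(F)^q$ and $2(n-1)\alpha(F)^q$, where $\alpha(F)$ is the independence number, and derives the theorem. ∎

Under Borda scores with at most $k$ groups, every delegating voter receives between 1 and $k$. So $T_0$, which ignores the scores altogether, has ratio $k$. No efficient rule guarantees a better constant unless P = NP.

**Theorem 2.** *For every fixed $k\ge2$ and $0<\varepsilon<1$, it is NP-hard to approximate RESOLVE-DELEGATION within $k-\varepsilon$, even for plain elections with two rounds and at most $k$ preference groups per voter and round.*

We now turn to positive results, and show that the exponent of Theorem 1 is the right one.

**Theorem 3.** *For every fixed $L$, Procedure 2 runs in polynomial time and approximates RESOLVE-DELEGATION within $O(n^{\gamma_L}\log^{2(L-1)}n)$, for all $L$-round profiles of retrospective trust and arbitrary scores.*

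The rule removes one round at a time. It finds disjoint groups of voters who can give up their first-round options, and solves each group recursively on the other $L-1$ rounds. Only $O(n)$ pairs of groups interfere, so the groups split into $O(\sqrt n)$ compatible classes. This leads to the recurrence $\gamma_L=(1+\gamma_{L-1})/2$. The main task is to find groups that are as valuable as those of an unknown optimum, up to a polylogarithmic factor. This is a question about static graphs, for which we need some terms.

**Shadows and Separated Families.** In a *rooted digraph* $\Gamma$, every vertex has a path to $\triangledown$, and $\triangledown$ has no outgoing arc. Spanning trees are directed towards $\triangledown$. A *leaf* is a non-root vertex without children, and $\ell(\Gamma)$ is the maximum number of leaves of a spanning tree.

For a set $X$ of non-root vertices, the *shadow* $\mathrm{sh}(X)\supseteq X$ consists of the vertices all of whose paths to $\triangledown$ meet $X$. The set $X$ is *closed* if $\mathrm{sh}(X)=X$.

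A *family* is a collection of disjoint nonempty sets of non-root vertices, called *cells*. It is *separated* if every vertex of every cell has a path to $\triangledown$ that avoids all other cells.

The rooted digraph $H(\mathcal A)$ of a family $\mathcal A$ has the cells and $\triangledown$ as its nodes. It has an arc $(X,Y)$, for $X\ne Y$, when $\Gamma$ has a path from $X$ to $Y$ whose inner vertices lie in no cell.

A vertex $u$ *dominates* $v$ if every path from $v$ to $\triangledown$ contains $u$. An arc $(v,u)$ between non-root vertices is *mergeable* if $u$ dominates $v$ or if $(u,v)$ is also an arc.

For any rooted digraph $H$, the algorithm of [3], applied with arcs reversed, finds in polynomial time a spanning tree with at least $\ell(H)/92$ leaves. Let $\mathrm{Leaves}(\mathcal A)$ be the leaves it finds in $H(\mathcal A)$. For a function $\omega$ on vertex sets, write $\omega(\mathcal A)=\sum_{X\in\mathcal A}\omega(X)$.

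> **Procedure 1.** Input: a rooted digraph $\Gamma$ with at most $n$ non-root vertices, and an oracle for a nonnegative function $\omega$.
>
> 1. Let $\mathcal A$ consist of all non-root singletons. Record the empty family.
> 2. **While** $\mathcal A\ne\emptyset$:
>    - (a) Let $\omega^*=\max_{X\in\mathcal A}\omega(X)$. For $1\le i\le\lceil\log_2 2n\rceil$, let $\mathcal A_i=\{X\in\mathcal A:2^{-i}\omega^*<\omega(X)\le2^{1-i}\omega^*\}$, and record $\mathrm{Leaves}(\mathcal A_i)$ if $\mathcal A_i\ne\emptyset$.
>    - (b) Record $\Lambda=\mathrm{Leaves}(\mathcal A)$.
>    - (c) Find a maximal matching $M$ of mergeable arcs in $H(\mathcal A)$.
>    - (d) **If** $|\Lambda|\ge|M|$, delete $\Lambda$ from $\mathcal A$. **Else** replace each matched pair of cells by its union.
> 3. **Return** a recorded family $\mathcal F$ with maximum $\omega(\mathcal F)$.

**Subinstances.** Let $I$ be an instance that has a solution. Let $U$ be the set of non-root vertices with $e(v)=1$, and let $W$ be the set of the other non-root vertices. The first-round options within $U\cup\{\triangledown\}$ form a rooted digraph $\Gamma$. The *anchor* of a vertex is the first member of $U\cup\{\triangledown\}$ on its path in $T_0$, possibly the vertex itself. For $X\subseteq U$, let $Z(X)$ be the set of vertices anchored in $\mathrm{sh}(X)$, where shadows are taken in $\Gamma$.

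For a set $Z$ of non-root vertices, the instance $I[Z]$ has vertex set $Z$ and the $L-1$ rounds $2,\dots,L$, which are renumbered in recursive calls. It keeps the options of these rounds inside $Z$. In addition, each option $(v,u,t)$ with $v\in Z$, $u\notin Z$ and $t\ge\max\{2,e(u)\}$ becomes an option $(v,\triangledown,t)$ of the same weight. We call $u$ its *support*, and restore the original option when we use it in $I$.

Let $f(X)$ be the utility that a recursive call obtains on $I[Z(X)]$, or 0 if that instance has no solution. Define
$$\omega(X)=\big\lceil|Z(X)|^{\gamma_{L-1}}\big\rceil\,f(X).\tag{2}$$

> **Procedure 2.** Input: an instance $I$ with $L$ rounds that has a solution.
>
> 1. **If** $L=1$, return a maximum-weight spanning tree, found by Edmonds' algorithm [5].
> 2. Compute $T_0$, $U$, $W$ and $\Gamma$.
> 3. Let $T'$ consist of a maximum-weight tree of first-round options spanning $U\cup\{\triangledown\}$, together with the recursive solution of $I[W]$.
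> 4. Run Procedure 1 on $\Gamma$ with the function (2). Let $\mathcal F$ be its output, without the cells that have $f(X)=0$.
> 5. Greedily colour the *conflict graph* on $\mathcal F$, defined in Appendix A.3.
> 6. For each colour class $\mathcal S$, form $T_{\mathcal S}$ as follows. Use the recursive solutions on the sets $Z(X)$, $X\in\mathcal S$. Connect the rest of $U$ to $\triangledown$ by a first-round tree that avoids these sets. Give the rest of $W$ their options from $T_0$.
> 7. **Return** the best of $T'$ and the solutions $T_{\mathcal S}$.

We end with deliberations of unrestricted length, where a much simpler rule suffices.

**Theorem 4.** *For profiles of retrospective trust with arbitrary $L$ and arbitrary scores, RESOLVE-DELEGATION has a polynomial-time rule of ratio $n$. For every fixed $0<\varepsilon<1$, ratio $n^{1-\varepsilon}$ is NP-hard, even for plain elections with $\lceil\log_2(1/\varepsilon)\rceil+2$ rounds.*

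## 4 Conclusions

Under retrospective trust, and assuming P ≠ NP, a fixed number $L$ of rounds gives the approximation exponent $1-2^{1-L}$ for time-conscious and confluent rules. Under Borda scores with a fixed number $k$ of groups, the threshold is $k$ as soon as there are two rounds. We have not optimized the logarithmic factors of Theorem 3, and we do not know whether they can be removed. It would also be useful to find natural restrictions on how approvals evolve that allow better guarantees.

# Technical Appendix

## A Missing Proofs From Section 3

### A.1 Proof of Theorem 1

We use the theorem of Håstad [9], as derandomized by Zuckerman [13]: for every fixed $\eta>0$, it is NP-hard to approximate Independent Set on $m$-vertex graphs within $m^{1-\eta}$.

**Size.** There are $m^{q_{j-1}}$ blocks of level $j-1$, and each contains $m^{q_j-q_{j-1}}$ blocks of level $j$. So level $j$ has at most $m^{2q_j-q_{j-1}}=m^{q+1}$ guards, and
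$$n\le1+d+m^q+d\,m^{q+1}\le2L\,m^{q+1}.\tag{3}$$
The construction is therefore polynomial for fixed $L$. A word with time $L$ receives at most $n-1$, with equality if she delegates to $c$. Every other delegating voter receives 1.

**From an independent set to a solution.** Let $J$ be a maximum independent set of $F$. No two words of $S=J^q$ clash. Give $c$ time 1, let $g_j$ delegate to $c$ at time $j$, and let every word of $S$ delegate to $c$ at time $L$.

For a word $x\notin S$, let $t(x)$ be the least $j\in[d]$ such that the $j$-block of $x$ is disjoint from $S$. It exists because $d$-blocks are singletons. If $x$ is first in that block, then $\mathrm{lev}(x)\le t(x)$, and $x$ delegates to $g_{\mathrm{lev}(x)}$ at time $t(x)$. Otherwise $x^-$ lies in the same block, so $t(x^-)=t(x)$, and $x$ delegates to $x^-$ at that time.

Of two clashing $j$-blocks, at least one is disjoint from $S$. Its last word has time at most $j$, and both guards of the pair delegate to her at time $j$.

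Words delegate only to earlier words, to gates or to $c$, so there is no cycle. We have obtained a solution of utility at least $(n-1)\alpha(F)^q$.

**From a solution to an independent set.** Take any solution $T$, and let $S$ be the set of words with time $L$.

We first claim that if the last word of a $j$-block has time at most $j$, where $j\in[d]$, then so does every word of the block. Indeed, suppose that $x$ is not first in the block and that $t(x)\le j$. Then $\mathrm{lev}(x)>j$, so her gate has time greater than $j$. Hence $x$ delegates to $x^-$, and $t(x^-)\le j$. The claim follows by moving backwards through the block.

Now suppose that $x,y\in S$ clash. Let $j$ be least such that they lie in different $j$-blocks. These blocks clash and lie in one $(j-1)$-block, so they have two guards. The guards cannot both delegate to each other. So one of them delegates, at a time at most $j$, to the last word of one of the blocks. By the claim, $x$ or $y$ has time at most $j<L$, a contradiction.

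Thus no two words of $S$ clash. For every prefix, the letters that follow it in words of $S$ therefore form an independent set of $F$. Choose the largest of these sets, or a single vertex if $S=\emptyset$, and let $a$ be its size. Then $|S|\le a^q$, and
$$w(T)\le(n-1)(|S|+1)\le2(n-1)a^q.$$

**The ratio.** Let $T$ come from a rule of ratio $\rho=n^{\gamma_L-\varepsilon}$. The two directions give $\alpha(F)^q\le2\rho\,a^q$. Since $\gamma_L=q/(q+1)$, inequality (3) gives $\rho\le2L\,m^{q(1-\varepsilon)}$. Hence
$$\alpha(F)/a\le(4L)^{1/q}\,m^{1-\varepsilon}\le m^{1-\varepsilon/2}$$
for all sufficiently large $m$. Achieving this ratio is NP-hard. ∎

### A.2 Proof of Theorem 2

A vertex set of a hypergraph is *independent* if it contains no hyperedge. We use the following result of [4, Lemmas 4.2 and 4.3]. For every $\eta>0$ there is an $s$ such that, for $s$-uniform hypergraphs with nonnegative vertex weights $\pi$ of total 1, it is NP-hard to distinguish between these cases:

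- (yes) some independent set has weight at least $1-\eta$;
- (no) every independent set has weight at most $\eta$.

Fix a small rational $\eta>0$. Given such a hypergraph with $a$ vertices and $b$ hyperedges, let $N=\lceil(a+2b+k)/\eta\rceil$. Create the following voters.

- A voter $c$ decides to vote in round 1.
- Every vertex $z$ has a *chain* of $\lfloor N\pi(z)\rfloor+1$ voters. In round 1, the first approves only $c$, and each of the others approves only her predecessor. In round 2, each ranks $k$ other voters strictly, with $c$ first.
- Every hyperedge has two guards. In round 1 they approve, in a single group, the last voters of the chains of its vertices. In round 2 they approve only each other.

The election is plain and has at most $N+a+2b\le(1+\eta)N$ delegating voters.

Let $J$ be any independent set. The voters in the chains of $J$ can delegate to $c$ at time 2, while the other chains use time 1. Every guard can then delegate at time 1 to a chain outside $J$. So a solution always exists, and in the yes case the optimum is at least $k(1-\eta)N$.

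Conversely, take a solution, and let $J$ be the set of vertices whose chain contains a voter with time 2. For every hyperedge, some guard delegates at time 1 to the end of a chain, which forces that whole chain to time 1. So $J$ is independent. In the no case, at most $\eta N+a\le2\eta N$ chain voters have time 2, and every other delegating voter receives 1. The utility is then at most $(1+\eta+2k\eta)N$.

The quotient of the two bounds exceeds $k-\varepsilon$ when $\eta$ is small enough. ∎

### A.3 Proof of Theorem 3

We prove three lemmas on static digraphs and then analyze the recursion. The first lemma shows that Procedure 1 makes rapid progress.

**Lemma 1.** *Let $H$ be a rooted digraph with $h\ge1$ non-root vertices, and let $M$ be a maximal matching of mergeable arcs. Then $h\le16|M|+25\,\ell(H)$.*

*Proof.* Write $\ell=\ell(H)$. In any spanning tree, if $\mathrm{ch}(x)$ denotes the number of children of $x$, then
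$$\sum_{x:\,\mathrm{ch}(x)\ge1}(\mathrm{ch}(x)-1)\le\ell-1,\tag{4}$$
because the left side is the number of leaves minus one. Following [3], call an arc *transverse* to a tree if neither end is an ancestor of the other.

*Claim: if $s$ arcs with distinct tails are transverse to a spanning tree $T$, then $s\le12\ell$.*

Take two preorders of $T$ that list the children of each vertex in opposite orders. In one of them, at least $s/2$ of the arcs have their head before their tail. Redirecting any subset of these tails along their arcs yields a spanning tree, since every vertex still points to an earlier one.

By (4), at most $2\ell$ vertices have a sibling or have $\triangledown$ as their parent. So, for at least $s/2-2\ell$ of these arcs $(v,u)$, the tail $v$ is the only child of a non-root vertex $p(v)$. Transversality gives $p(v)\ne u$.

Colour all vertices red or blue, uniformly and independently. Redirect such a $v$ when $p(v)$ is red and $u$ is blue. Then $p(v)$ becomes a leaf, as no arc is redirected to a red vertex. Taking expectations gives $(s/2-2\ell)/4\le\ell$, which proves the claim.

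By [8], $H$ has spanning trees $T_1,T_2$ such that, for every $v$, the two tree paths from $v$ to $\triangledown$ share only dominators of $v$. Call a non-root vertex a *cut vertex* if it dominates another vertex.

A cut vertex $x$ dominates one of its $T_1$-children $y$, namely the child on the tree path from a vertex that $x$ dominates. The arc $(y,x)$ is mergeable, so $x$ or $y$ is matched. Different vertices $x$ give different children $y$. Hence there are at most $4|M|$ cut vertices.

Let $Q$ consist of $\triangledown$, the cut vertices and the matched vertices, so that $|Q|\le6|M|+1$. Call a non-root vertex *exceptional* if it lies in $Q$, if its $T_1$-parent lies in $Q$, or if it is the $T_2$-parent of a cut vertex. By (4), the number of exceptional vertices is at most
$$6|M|+(6|M|+\ell)+4|M|=16|M|+\ell.$$

Let $v$ be any other non-root vertex, with $T_1$-parent $u$. Neither is matched, so $(v,u)$ is not mergeable. Thus $(u,v)$ is not an arc and $u$ does not dominate $v$. In particular, $u$ is not a $T_2$-ancestor of $v$.

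Suppose that $(v,u)$ is not transverse to $T_2$. Then $v$ is a $T_2$-ancestor of $u$. Let $z$ be the $T_2$-child of $v$ on the path from $u$. We have $z\ne u$, because $(u,v)$ is not an arc. The arc $(z,v)$ is transverse to $T_1$, for the following reasons.

- If $v$ were a $T_1$-ancestor of $z$, it would dominate $z$. But $v\notin Q$.
- If $z$ were a $T_1$-ancestor of $v$, it would be a proper ancestor of $u$ in both trees, and hence a cut vertex. But $v$ is not exceptional.

So every non-exceptional vertex other than the root is the tail of a $T_1$-arc transverse to $T_2$, or the head of a $T_2$-arc transverse to $T_1$. The arcs of a tree have distinct tails, so the claim bounds each kind by $12\ell$. Adding the exceptional vertices proves the lemma. ∎

For a function $\mu$ on vertices, write $\mu(X)=\sum_{v\in X}\mu(v)$. Let $\lambda=\log_2 2n$.

**Lemma 2.** *Procedure 1 runs in polynomial time, evaluates $\omega$ on fewer than $2n$ sets, and returns a separated family $\mathcal F$. Let $R$ be a closed set, and let $\mu:R\to\mathbb R_{\ge0}$ satisfy $\mu(X)\le\omega(X)$ for every nonempty $X\subseteq R$. Then*
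$$\mu(R)\le c_0\lambda^2\,\omega(\mathcal F),$$
*where $c_0$ is an absolute constant.*

*Proof.* **Progress.** Lemma 1 gives $|\mathcal A|\le16|M|+25\cdot92\,|\Lambda|$. Each iteration reduces $|\mathcal A|$ by $\max\{|M|,|\Lambda|\}\ge|\mathcal A|/2316$, so there are $O(\lambda)$ iterations. Every cell is a singleton or comes from one of at most $n-1$ merges. Hence fewer than $2n$ different cells occur.

**An invariant.** A path of $\Gamma$ *projects* to a walk of $H(\mathcal A)$ through the cells it meets. We show that the families in the procedure also have the following converse property.

> $(*)$ If $P$ is a path in $H(\mathcal A)$ from a cell $X$ to $\triangledown$, then every vertex of $X$ has a path to $\triangledown$ in $\Gamma$ that meets no cell outside $P$.

It holds for the singletons.

It passes from $\mathcal A$ to every subfamily $\mathcal A'$. Indeed, the path of $\Gamma$ behind an arc of $H(\mathcal A')$ projects to a walk in $H(\mathcal A)$ whose inner nodes lie in $\mathcal A\setminus\mathcal A'$. So a path $P$ of $H(\mathcal A')$ gives a path of $H(\mathcal A)$, with the same ends, that uses only nodes of $P$ and of $\mathcal A\setminus\mathcal A'$. Apply $(*)$ to that path.

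For merging, we use an immediate consequence of the definition of a mergeable arc.

> $(\dagger)$ If $X$ and $X'$ are matched to each other, and $X$ has a path to $\triangledown$ in $H(\mathcal A)$ avoiding $X'$, then $(X',X)$ is an arc.

Let $\mathcal A'$ be the merged family, and let $P$ be a path to $\triangledown$ in $H(\mathcal A')$. We claim that every old cell contained in a node of $P$ reaches $\triangledown$ in $H(\mathcal A)$ through old cells contained in nodes of $P$.

Use induction on the length of $P$. Merging does not change the union of the cells. So some old cell $X$ in the first node of $P$ has an arc to $\triangledown$ or to an old cell in the second node. By induction, $X$ has a suitable path that does not return to the first node. If that node is $X\cup X'$, then $(\dagger)$ supplies the arc $(X',X)$, so $X'$ has a suitable path too. This proves the claim, and $(*)$ for $\mathcal A'$ follows from $(*)$ for $\mathcal A$.

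Applying $(*)$ to tree paths shows that every recorded family is separated. Let $\beta=\omega(\mathcal F)$, so that every recorded family has weight at most $\beta$.

**Separated subfamilies have small weight.** Let $\mathcal Y$ be a separated subfamily of the current family $\mathcal A$. We claim that
$$\omega(\mathcal Y)\le(184\lceil\lambda\rceil+1)\,\beta.\tag{5}$$
We may assume $\omega^*>0$. Let $\mathcal Y_i=\mathcal Y\cap\mathcal A_i$. By projection, each member of $\mathcal Y_i$ reaches $\triangledown$ in $H(\mathcal A_i)$ while avoiding the others.

Take a tree on the nodes that reach $\triangledown$ in $H(\mathcal A_i)-\mathcal Y_i$, and attach the members of $\mathcal Y_i$ as leaves. Extend it to a spanning tree one node at a time, which never decreases the number of leaves. Hence
$$|\mathcal Y_i|\le\ell(H(\mathcal A_i))\le92\,|\mathrm{Leaves}(\mathcal A_i)|.$$
Weights within $\mathcal A_i$ differ by a factor of at most 2, so $\omega(\mathcal Y_i)\le184\beta$. The cells outside all the classes $\mathcal A_i$ have total weight at most $\omega^*/2\le\omega(\mathrm{Leaves}(\mathcal A_1))\le\beta$. This proves (5).

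**Accounting for $\mu(R)$.** Call a cell *inner* if it is contained in $R$, and *outer* otherwise. Let $\Phi$ be the sum of $\mu(X)$ over the inner cells of $\mathcal A$. It starts at $\mu(R)$ and ends at 0. Deleting $\Lambda$ reduces $\Phi$ by at most $\omega(\Lambda)\le\beta$.

A merging step reduces $\Phi$ by at most $\omega(\mathcal Y)$, where $\mathcal Y$ consists of the inner cells that are matched to outer cells. We show that $\mathcal Y$ is separated.

Since $R$ is closed, every outer cell contains a vertex with a path to $\triangledown$ avoiding $R$. By projection, the cell reaches $\triangledown$ in $H(\mathcal A)$ through outer cells only. By $(\dagger)$, each $X\in\mathcal Y$ therefore has an arc to its outer partner. So $X$ has a path to $\triangledown$ on which it is the only inner cell. Property $(*)$ now shows that $\mathcal Y$ is separated.

By (5), each of the $O(\lambda)$ iterations reduces $\Phi$ by $O(\lambda\beta)$, and the lemma follows. ∎

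**Lemma 3.** *Let $\mathcal F$ be a separated family in a rooted digraph with at most $n$ non-root vertices. The shadows of its cells are pairwise disjoint. Moreover, one can construct in polynomial time a graph on $\mathcal F$, with at most $n$ edges, such that $\bigcup_{X\in\mathcal S}\mathrm{sh}(X)$ is closed for every independent set $\mathcal S$ of that graph.*

*Proof.* Suppose that a path from $v$ to $\triangledown$ meets a cell. Stop it at its first vertex in a cell $X$, and continue along a path that avoids the other cells. The resulting walk meets only $X$. So every vertex has a walk to $\triangledown$ that meets at most one cell, and the shadows are disjoint.

Consider a vertex $v$ that lies in no shadow, but has no path to $\triangledown$ avoiding all cells. It has a walk that meets just one cell $X$. Since $v\notin\mathrm{sh}(X)$, it also has a path avoiding $X$. The construction above turns this path into a walk that meets just one cell $X'\ne X$. Add the edge $XX'$. Each vertex contributes at most one edge.

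Let $\mathcal S$ be independent, and let $v$ lie in no shadow of a cell of $\mathcal S$. Then $v$ has a walk to $\triangledown$ that avoids all cells of $\mathcal S$:

- this is immediate if $v$ has a path avoiding all cells;
- if $v\in\mathrm{sh}(X)$ for some $X\notin\mathcal S$, use its walk that meets only $X$;
- otherwise $v$ contributed an edge, one end of which is outside $\mathcal S$, and we use the corresponding walk.

A walk to $\triangledown$ that avoids $X$ also avoids $\mathrm{sh}(X)$. So the union of the shadows is closed. ∎

*Proof of Theorem 3.* Let $C=1+8c_0$. We show by induction on $L$ that Procedure 2 has ratio $C^{L-1}\lambda^{2(L-1)}n^{\gamma_L}$ on every instance that has $n\ge1$ non-root vertices and a solution. Instances without non-root vertices are trivial, and for $L=1$ the procedure is exact.

Let $L\ge2$, and put $\gamma=\gamma_{L-1}$ and $\kappa=C^{L-2}\lambda^{2(L-2)}$. By induction, a recursive call on $z\le n$ vertices has ratio at most $\kappa z^\gamma$. We will use the following consequence of (1).

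> $(\ddagger)$ If every vertex of $Z$ has time at least 2 in a solution of $I$, then the options of these vertices form a solution of $I[Z]$, with the same weights.

**Feasibility.** By $(\ddagger)$ applied to $T_0$, the instance $I[W]$ has a solution. Its supports lie in $U\cup\{\triangledown\}$, and $T'$ gives time 1 to all of $U$. So $T'$ is a solution of $I$.

By Lemma 3, the shadows of the cells of $\mathcal F$ are disjoint. Each vertex has one anchor, so the sets $Z(X)$, $X\in\mathcal F$, are disjoint too.

The *conflict graph* on $\mathcal F$ has two kinds of edges. The first are those of Lemma 3. The second join $X$ and $X'$ whenever the recursive solution on $Z(X)$ uses an option whose support lies in $Z(X')$. Each vertex chooses one option, so the conflict graph has at most $2n$ edges.

Let $\mathcal S$ be a colour class, and let $Z=\bigcup_{X\in\mathcal S}Z(X)$. The set $Z\cap U=\bigcup_{X\in\mathcal S}\mathrm{sh}(X)$ is closed, so the first-round tree in Step 6 exists. The $T_0$-parent of a vertex in $W\setminus Z$ has the same anchor as that vertex, and so also lies outside $Z$. Therefore, in $T_{\mathcal S}$, every non-root vertex $u\notin Z$ has time $e(u)$ and reaches $\triangledown$ by a time-conscious path outside $Z$.

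Since $\mathcal S$ is independent, all supports used by its recursive solutions lie outside $Z$. An option with support $u$ has time at least $e(u)$. Hence $T_{\mathcal S}$ is a solution, and
$$w(T_{\mathcal S})\ge\sum_{X\in\mathcal S}f(X).\tag{6}$$

**Splitting the optimum.** Let $\mathrm{ALG}$ be the utility of the output. Fix an optimal solution, and let $w^*(v)$ be the weight of the option it gives to $v$. Let $K$ be its set of vertices with time 1. By (1), $K\subseteq U$. The set $R=U\setminus K$ is closed in $\Gamma$, since the vertices of $K$ reach $\triangledown$ through $K$.

The optimal options on $K$ extend to a first-round tree spanning $U\cup\{\triangledown\}$. By $(\ddagger)$, the optimum of $I[W]$ is at least $w^*(W)$. Thus
$$w^*(K)+w^*(W)\le\kappa n^\gamma\,w(T')\le\kappa n^{\gamma_L}\,\mathrm{ALG}.\tag{7}$$

Now let $\emptyset\ne X\subseteq R$. As $R$ is closed, $\mathrm{sh}(X)\subseteq R$, and so $Z(X)\subseteq R\cup W$. By $(\ddagger)$ and the induction hypothesis,
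$$w^*(X)\le w^*(Z(X))\le\kappa|Z(X)|^\gamma f(X)\le\kappa\,\omega(X).$$
Removing the cells with $f(X)=0$ does not change $\omega(\mathcal F)$. Lemma 2, with $\mu=w^*/\kappa$, therefore gives
$$w^*(R)\le c_0\kappa\lambda^2\,\omega(\mathcal F).\tag{8}$$

**Bounding $\omega(\mathcal F)$.** A greedy colouring has an edge between every two colour classes. If it uses $s$ colours, then $s(s-1)/2\le2n$, and so $s\le3\sqrt n$. By (6),
$$\sum_{X\in\mathcal F}f(X)\le3\sqrt n\,\mathrm{ALG},\qquad f(X)\le\mathrm{ALG}\ \text{ for every }X\in\mathcal F.$$
Recall that $\omega(X)\le2|Z(X)|^\gamma f(X)$ and that $\gamma_L=(1+\gamma)/2$. The cells with $|Z(X)|\le\sqrt n$ contribute to $\omega(\mathcal F)$ at most
$$2n^{\gamma/2}\cdot3\sqrt n\,\mathrm{ALG}=6n^{\gamma_L}\,\mathrm{ALG}.$$
For the other cells, $|Z(X)|^\gamma\le|Z(X)|\,n^{(\gamma-1)/2}$, because $\gamma<1$. The sets $Z(X)$ are disjoint, so these cells contribute at most
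$$2n\cdot n^{(\gamma-1)/2}\,\mathrm{ALG}=2n^{\gamma_L}\,\mathrm{ALG}.$$
Hence $\omega(\mathcal F)\le8n^{\gamma_L}\,\mathrm{ALG}$. Adding (7) and (8) bounds the optimum by
$$(1+8c_0\lambda^2)\,\kappa\,n^{\gamma_L}\,\mathrm{ALG}\le C^{L-1}\lambda^{2(L-1)}n^{\gamma_L}\,\mathrm{ALG},$$
which completes the induction.

**Running time.** Each call does polynomial work and makes at most $2n$ recursive calls, one for $I[W]$ and at most one per cell. These calls have one round fewer, and no more vertices or options. The total time is $(2n)^{L-1}$ times a polynomial in the input size. ∎

### A.4 Proof of Theorem 4

For each option $(v,u,t)$, delete the other options of $v$ and compute the earliest solution of the resulting instance, if it has one. Return the best solution found. The heaviest option of an optimal solution carries at least $1/n$ of the optimum. When this option is tried, the restricted instance has a solution, and each of its solutions contains the option. So the ratio is at most $n$.

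For the lower bound, let $L=\lceil\log_2(1/\varepsilon)\rceil+2$. Then $\gamma_L\ge1-\varepsilon/2$, and Theorem 1, applied with $\varepsilon/2$, shows that ratio $n^{1-\varepsilon}$ is NP-hard. ∎
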